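# Last-iterate convergence in moving matrix games with bandit feedback using a long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiegel et al. (2026) proved that two uncoupled players with bandit feedback can keep the exploitability gap of a fixed zero-sum game below $\tilde O(t^{-1/4})$ at every round. We ask what remains of this guarantee when the payoffs keep moving within a distance $\beta$ of that game. Averaged policies lose only $O(\beta)$. We show that the last iterate of their algorithm loses a constant, and at least of order $\sqrt\beta$ after retuning. We then combine a Euclidean lifting of the log-barrier with a heavy-tailed memory of past iterates, and obtain $\tilde O(t^{-1/3}+\beta)$ at every round without knowing $\beta$. With constant parameters, the same algorithm needs no clock and follows a game drifting at speed $\rho$ with a gap $\tilde O(\rho^{1/4})$. The results extend to extensive-form games.

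## 1 Introduction

When two players repeat a zero-sum matrix game and minimize their regret, their average policies approach a minimax profile. Last-iterate convergence asks the same of the policies actually played.

With bandit feedback, each player sees only its own action and loss. The high-probability rate in this setting went from $\tilde O(t^{-1/8})$ (Cai et al., 2023) to $\tilde O(t^{-1/5})$ (Cai et al., 2025). Fiegel et al. (2026) reached $\tilde O(t^{-1/4})$ by bounding a dual residual in the geometry of the log-barrier. This exponent is also known for bilinear problems on convex sets (Maiti et al., 2026) and for Markov games (Zhang, 2026). It improves to $1/2$ when the opponent's actions are visible (Hait et al., 2026).

All these results concern a fixed game. Yet the current policy matters most when the game changes, since an average then mixes answers to outdated games. The literature on time-varying games gives other kinds of guarantees. Cardoso et al. (2019) control the cumulative payoff. Zhang et al. (2022) and Anagnostides et al. (2023) bound sums of gaps under gradient feedback. Duvocelle et al. (2023) allow bandit feedback but require strict or strong monotonicity, which matrix games lack. Feng et al. (2023) study last iterates with exact gradients, in unconstrained games that are periodic or convergent.

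We ask whether the last iterate can be as insensitive to a moving game as the average is. *If the game has recently moved by at most $\beta$, however erratically, can the gap be of order $\beta$ at every round?*

**Main contributions:**

- We show that log-barrier mirror descent does not have this property (Proposition 4.1).
- We propose Algorithm 1, which does. Its gap is $\tilde O(\tau+\beta)$, where $\tau$ is its parameter and $\beta$ is the movement of the game over the last $\tilde O(\tau^{-3})$ rounds (Theorem 5.3). The earlier history is arbitrary, the players need not start together, and the perturbed games need not be zero-sum. The dependence on $\beta$ is optimal up to the hidden factors.
- We deduce an anytime bound $\tilde O(t^{-1/3}+\beta)$ and a tracking bound $\tilde O(\rho^{1/4})$, and extend both to extensive-form games.

Throughout, $\tilde O$ hides logarithms and polynomial factors in the number of actions.

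## 2 Problem formulation

**Zero-sum matrix game:** The min-player has $A\ge2$ actions, the max-player has $B\ge2$, and $K=A+B$. A zero-sum game is a matrix $\ell\in[0,1]^{A\times B}$, with mean losses $\ell(a,b)$ and $1-\ell(a,b)$ for the two players. A profile $w=(\mu,\nu)\in W=\Delta_A\times\Delta_B$ has the exploitability gap
$$\mathrm{EG}_\ell(w)=\max_{\nu'}\mu^\top\ell\,\nu'-\min_{\mu'}\mu'^\top\ell\,\nu .$$

**Moving game with bandit feedback:** At round $t$ the players choose $w^t=(\mu^t,\nu^t)$. Knowing $w^t$ and the past, the environment chooses two matrices $\ell^t_{\min},\ell^t_{\max}\in[0,1]^{A\times B}$. The actions $a^t\sim\mu^t$ and $b^t\sim\nu^t$ are then drawn independently. Player $p\in\{\min,\max\}$ observes its own action and a loss in $[0,1]$ with mean $\ell^t_p(a^t,b^t)$. There is no communication and no shared randomness. We write $\mathbb E_t$ for the expectation given everything that precedes the draw of $(a^t,b^t)$.

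The distance from the game of round $t$ to a zero-sum game $\ell$ is
$$d^t(\ell)=\max\big\{\|\ell^t_{\min}-\ell\|_\infty,\ \|\ell^t_{\max}-(1-\ell)\|_\infty\big\},$$
where $\|\cdot\|_\infty$ is the largest absolute entry.

## 3 Characterization as a perturbed variational inequality

We index the actions of both players by $i\in[K]$. The pseudo-gradients of $\ell$ and of the game of round $t$ are
$$F(w)=\big(\ell\nu,\ (1-\ell)^\top\mu\big),\qquad F^t(w)=\big(\ell^t_{\min}\nu,\ (\ell^t_{\max})^\top\mu\big).$$
Let $Y^t_i$ be the loss of the owner of action $i$ if it plays $i$ at round $t$, and $0$ otherwise. Let $w^0$ be the uniform profile. The following facts are immediate.

**Property 3.1.**

1. Each factor of $W\subset[0,1]^K$ is the set of non-negative points of an affine space, and $w^0_i\ge1/K$.
2. $\langle F(w)-F(w'),w-w'\rangle=0$ for all $w,w'\in W$, and $\mathrm{EG}_\ell(w)=\max_{w'\in W}\langle F(w),w-w'\rangle$.
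3. $F_i$ is an affine function of the opponent's policy. It takes values in $[0,1]$ and is $1$-Lipschitz for $\|\cdot\|_1$.
4. $Y^t_i$ and $F_i^t$ lie in $[0,1]$, $\mathbb E_t[Y^t_i]=w^t_iF^t_i(w^t)$, and $|F^t_i-F_i|\le d^t(\ell)$ on $W$.

The players thus face a monotone operator observed with two errors. One is a bias, which is small but adversarial. The other is a sampling noise, which is large on rarely played actions.

## 4 Intuition of the approach

A bias of size $\beta$ adds $O(\beta)$ to the average regret, and hence to the gap of the average profile. A last iterate is more exposed. It turns around the equilibrium, and a bias that turns with it pushes it outwards. A regularization of strength $\tau$ stops this at distance $\beta/\tau$, but costs $\tau$ itself.

**Proposition 4.1.** *Let both players start from the uniform policy and run the update of Fiegel et al. (2026),*
$$w^{t+1}=\arg\min_{w\in W}\ D_\Psi(w,w^t)+\eta^t\big\langle (Y^t_i/w^t_i)_i+\tau^t\nabla\Psi(w^t),\,w\big\rangle,$$
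*where $\Psi(w)=-\sum_i\log w_i$ and $D_\Psi$ is its Bregman divergence. Assume that the schedules are deterministic, with $\eta^t\le1$, $\eta^t\tau^t\le1$, $\sum_t\eta^t=\infty$ and $\tau^t\ge0$ non-increasing.*

*For every $\beta\in(0,1/4]$, there are a $2\times2$ game $\ell$ and an environment playing zero-sum games with $d^t(\ell)\le\beta$ such that*
$$\mathbb E\Big[\limsup_t\mathrm{EG}_\ell(w^t)\Big]\ge\sqrt\beta/8 .$$
*If $\tau^t\to0$, as in their schedule, the right-hand side can be replaced by $1/8$.*

**Long memory:** We need to damp rotations of every period without biasing the iterate. For this we use one moving anchor for each time scale.

**Definition 4.2.** Let $(x^t)$ be a bounded sequence, extended by a constant before its first round. Its moving averages $z_j^t$, for $j\ge0$, start at that constant and follow
$$z_j^{t+1}=z_j^t+2^{-j}(x^t-z_j^t).$$
Its *memory* and its *residual* are
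$$m^t=\sum_{j\ge0}2^{-j-1}z^t_j,\qquad r^t=m^t-x^t .$$

The memory is a convex combination of past iterates, with a weight of order $k^{-2}$ on $x^{t-k}$. Informally, a rotation of period $2^j$ sees all slower averages as a fixed anchor of total weight about $2^{-j}$. It is therefore damped within a few periods. No lasting bias appears, because every anchor eventually follows the iterate.

With gradient feedback, it suffices to take the gradient step from $m^t$ instead of the previous iterate.

**Proposition 4.3.** *Let $X$ be a compact convex Euclidean set of diameter at most $1$. Let $G$ be monotone, $1$-Lipschitz and of norm at most $1$ on $X$. For an integer $J\ge1$, put $\eta=1/(16J)$ and $N=4J^22^J$. Suppose that a sequence in $X$ satisfies, for $T-N<t\le T$,*
$$x^t=\Pi_X(m^t-\eta\hat G^t),\qquad\|\hat G^t-G(x^{t-1})\|\le\beta .$$
*Then $\max_{x\in X}\langle G(x^T),x^T-x\rangle\le32J^2\beta+4608J^5/N$.*

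This construction has several precedents. A fixed anchor goes back to Halpern (1967), and a single moving anchor is used by Perolat et al. (2021). Anchors with geometric weights appear in the recursive regularization of Allen-Zhu (2018) and Chen and Luo (2024), where they are frozen one after the other to produce a final output. Power-law memory is known to stabilize linear rotations (Matignon, 1996). What we need is a bound at each round, under constraints and adversarial errors.

## 5 Main algorithm

Proposition 4.3 relies on a fixed Euclidean norm. Bandit noise instead calls for the log-barrier, whose local norm changes with the iterate. We reconcile the two by cutting each probability into slices, as in separable programming or in the lifting of Alberti et al. (2003).

**Definition 5.1.** For arrays indexed by $i\in[K]$ and $k\ge0$, let
$$\langle x,y\rangle=\sum_{i,k}2^{-k}x_{i,k}y_{i,k},\qquad \bar x_i=\sum_k2^{-k}x_{i,k},\qquad X=\{x:\ 0\le x_{i,k}\le1,\ \bar x\in W\}.$$
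Then $X=X_{\min}\times X_{\max}$. A vector of $\mathbb R^K$ is identified with an array that is constant in $k$. The *bonus* of slice $k$ is $\phi_k(\tau)=\min\{2^k\tau,K\}$.

Slice $k$ has size $2^{-k}$, and $x_{i,k}$ is its filled fraction. Below the cap, its bonus is the derivative of $\tau\log w_i$ at $w_i=2^{-k}$. Filling the smallest slices first thus gives a piecewise linear version of the log-barrier.

Fix a confidence $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. All other parameters are functions of $\tau$:
$$L=\log\frac{C_0K}{\tau\delta},\qquad n=\Big\lceil\frac{C_0KL^6}{\tau^2}\Big\rceil,\qquad\eta=\frac{\tau^2}{C_0^2K^2L^7},\qquad N=\Big\lceil\frac{C_0L^2}{\eta\tau}\Big\rceil=\Big\lceil\frac{C_0^3K^2L^9}{\tau^3}\Big\rceil .$$

> **Algorithm 1: Long-memory descent with a sliced log-barrier – player $p$**
>
> **Input:** deterministic strengths $\tau^t_p\in(0,1]$, confidence $\delta$.
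>
> **Initialize:** every $z_j$ to the array with entries $w^0_i/2$. Only the actions $i$ of player $p$ are involved.
>
> **At each round $t$:**
> 1. Set $\hat F^t_i=\sum_sY^s_i\big/\sum_sw^s_i$, summing over the previous $n(\tau^t_p)$ rounds. Use $0$ if fewer rounds have been played.
> 2. Set $x^t_p=\Pi_{X_p}\Big(\sum_j2^{-j-1}z_j-\eta(\tau^t_p)\big(\hat F^t-\phi(\tau^t_p)\big)\Big)$.
> 3. Play the policy $w^t_p=(1-\tau^t_p)\,\bar x^t_p+\tau^t_p\,w^0_p$ and observe the loss.
> 4. Set $z_j\leftarrow z_j+2^{-j}(x^t_p-z_j)$ for all $j$.

The slices of an action whose bonus has always been capped remain equal. Each iterate therefore has only logarithmically many distinct entries per action. The memory is a finite combination of the past iterates and the initial point.

**Assumption 5.2** (at round $T$ and scale $\tau\le1/8$)**.** With $L=L(\tau)$ and $N=N(\tau)$, both players started no later than round $T-N$, and
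$$\tau^T_p\in[\tau,2\tau],\qquad\big|\log(\tau^{t+1}_p/\tau^t_p)\big|\le\frac1{C_0L^2N}\quad\text{for }T-N\le t<T .$$

**Theorem 5.3.** *Let both players run Algorithm 1 under Assumption 5.2. With probability at least $1-e^{-10L}\ge1-\delta$, simultaneously for all zero-sum games $\ell$,*
$$\mathrm{EG}_\ell(w^T)\le CL^2\Big(K\tau+\sqrt K\max_{T-N\le t<T}d^t(\ell)\Big),$$
*where $C$ is an absolute constant.*

Nothing is assumed about the games or the opponents met before round $T-N$. The bound depends on the largest displacement of the game, not on the length of its path.

The linear dependence on this displacement is necessary. The constant game $1/2$ is within $\beta$ of a game in which the min-player's first action is best by $2\beta$, and of one in which the second is. Every profile has a gap of at least $\beta$ in one of them.

**Corollary 5.4** (anytime bound)**.** *Let each player use, at its own $t$-th round,*
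$$\tau^t=\min\big\{1/8,\ C_1K^{2/3}\log^4(Kt/\delta)\,t^{-1/3}\big\},$$
*where $C_1$ is a large absolute constant. Let one player start $s\ge0$ rounds after the other, and count rounds from the earlier start. With probability at least $1-\delta$, for all $T>2s$ and all $\ell$,*
$$\mathrm{EG}_\ell(w^T)\le CK^{5/3}\log^6(KT/\delta)\,T^{-1/3}+C\sqrt K\log^2(KT/\delta)\max_{3T/4\le t\le T}d^t(\ell).$$

**Corollary 5.5** (tracking)**.** *Let the games $\ell^t$ be zero-sum with $\|\ell^t-\ell^s\|_\infty\le\rho|t-s|^\alpha$ for some $\alpha\in[0,1]$. Let both players use the constant strength $\tau=\rho^{1/(1+3\alpha)}\le1/8$. At any round $T$ by which both have played $N$ rounds, with probability at least $1-\delta$,*
$$\mathrm{EG}_{\ell^T}(w^T)=\tilde O\big(\rho^{1/(1+3\alpha)}\big).$$
*A drift of $\rho$ per round gives $\tilde O(\rho^{1/4})$.*

**Remark 5.6.** For a fixed game, Corollary 5.4 is below the $\Omega(t^{-1/4})$ bound of Fiegel et al. (2025, Theorem 5.1). There is no contradiction. That theorem assumes that the max-player's sampled action is never observed, even by the max-player, who already knows its optimal policy in the hard instances. In Algorithm 1 each player uses its own actions. The max-player can then detect that $\mu^t$ is exploitable, and its response changes the min-player's losses.

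**Remark 5.7.** No single tuning can give both corollaries, by the argument of Garivier and Moulines (2011). Take two actions with losses $1/2$ and $1$, whatever the opponent does. If the expected gap tends to $0$, so does the probability of playing the second action between rounds $t$ and $t+1/\rho$. Its loss can then drift to $0$ unnoticed.

## 6 Analysis of the algorithm

Like Fiegel et al. (2026), we bound a residual rather than a distance to equilibrium. The three lemmas below are proven in Appendix A.

The first is deterministic. For an integer $J\ge1$, put $\gamma=2^{-J}/(4J)$ and $q=1-\gamma$. We measure a sequence by its discounted supremum
$$[\![y]\!]=\sup_{t\le T}q^{T-t}\|y^t\| .$$

**Lemma 6.1.** *Let $(x^t)_{t\le T}$ lie in a closed convex subset of diameter $D$ of a Hilbert space, with residuals $r^t$. Suppose that some vectors $\xi^t$ and some $\kappa\ge0$ satisfy*
$$\langle\xi^t-\xi^s,x^t-x^s\rangle\ge-\kappa^2(t-s)\qquad\text{for all }s<t\le T .$$
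*Put $E=[\![r-\xi]\!]$ and $V=2^{1-J}D+8JE+3J\kappa$. Then*
$$[\![(x^t-x^{t-1})_t]\!]\le V\qquad\text{and}\qquad[\![r]\!]\le JV .$$

Errors are thus amplified only by a factor of order $J^2$, over a time scale of order $2^J$.

We now work under Assumption 5.2, with $L,n,\eta,N$ evaluated at $\tau$. The symbol $\lesssim$ hides absolute constants **that do not depend on $C_0$**. Write $\eta^t_p=\eta(\tau^t_p)$, and let $\phi^t$ be the array of the bonuses of both players.

On $[T-N,T]$ the strengths lie in $[\tau/2,4\tau]$, and two strengths of the same player differ by a factor of at most $2$. All step sizes and window lengths in use are therefore within absolute factors of $\eta$ and $n$. Let $n_-$ and $n_+$ be the shortest and longest of these windows, and let $I$ be the set of rounds in $[T-N/2,T]$. For $C_0$ large, $n_+\le N/2$.

For $t\in I$, with sums over the window used in $\hat F^t_i$, define
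$$\tilde F^t_i=\frac{\sum_sw^s_iF^s_i(w^s)}{\sum_sw^s_i},\qquad\zeta^t_i=\hat F^t_i-\tilde F^t_i,$$
and let $\pi^t_i$ be the average of $w^s_i$ over that window.

**Lemma 6.2.** *With probability at least $1-e^{-10L}$, for all $t\in I$ and $i\in[K]$,*
$$|\zeta^t_i|\le\frac\sigma{\sqrt{\pi^t_i}},\qquad\text{where }\ \sigma=15\sqrt{L/n_-}\lesssim\frac\tau{\sqrt{C_0K}\,L^{5/2}} .$$

On rare actions this noise is much larger than $\tau$, and the slices are there to absorb it. The large slices of a rare action are held against the constraint $x_{i,k}\ge0$, while its small slices weigh little in the norm. Define
$$R^t=\max_p\frac{\|r^t_p\|}{\eta^t_p},\qquad M^t=K\max_{t-n_+\le s\le t}\|x^s-x^t\| .$$
We call an array $\omega$ *normal at $x$* if $\omega_{i,k}>0$ implies $x_{i,k}=1$, and $\omega_{i,k}<0$ implies $x_{i,k}=0$.

**Lemma 6.3.** *On the event of Lemma 6.2, for each $t\in I$ there are $g^t\in\mathbb R^K$ orthogonal to $W-W$ and $\omega^t$ normal at $x^t$ such that, for both players,*
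$$\Big\|\frac{r^t_p}{\eta^t_p}-\big(\tilde F^t-\phi^t+g^t+\omega^t\big)_p\Big\|\lesssim\frac{\tau+R^t+M^t}{\sqrt{C_0}\,L^2}.$$

Lemma 6.1 bounds the residual and the speed of the iterates by the errors. Lemma 6.3 bounds the errors by a small multiple of the residual and the speed. Appendix B closes this loop, as in the small-gain theorem of Zames (1966). Neither lemma requires the residual to be small beforehand, which is why the initial state and the size of the perturbation are unrestricted.

## 7 Extension to extensive-form games

Consider a two-player game tree with perfect recall, in which each player knows its own tree of information sets. Losses are terminal and normalized to $[0,1]$. After adding a dummy first move if needed, each player acts on every path.

The index $i\in[K]$ now ranges over the pairs (information set, action) of both players, and $W$ is the set of sequence-form profiles (von Stengel, 1996). For a leaf $e$, let $c(e)$ be the product of the chance probabilities on its path. Let $i(e)$ and $j(e)$ be the last pairs of the min-player and the max-player on that path. For a zero-sum game with mean losses $\ell(e)$, set
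$$F_i(w)=\sum_{e:\,i(e)=i}c(e)\,\ell(e)\,w_{j(e)},\qquad F_j(w)=\sum_{e:\,j(e)=j}c(e)\,(1-\ell(e))\,w_{i(e)} .$$
Define $F^t$ in the same way from the losses and chance probabilities of round $t$, and put $d^t(\ell)=\sup_{w\in W}\|F^t(w)-F(w)\|_\infty$. If only the losses move, $d^t(\ell)$ is at most their largest displacement.

Algorithm 1 needs two changes. First, $Y^t_i$ is the player's loss if $i$ is its last pair in the episode, and $0$ otherwise. Second, $w^0_p$ is the average, over the pairs $i$ of player $p$, of a pure strategy with $w_i=1$.

**Lemma 7.1.** *Property 3.1 holds in this setting.*

*Proof.* Item 1 follows from the definitions of the sequence form and of $w^0$.

A leaf is reached with probability $c(e)w_{i(e)}w_{j(e)}$, which gives the formula for $\mathbb E_t[Y^t_i]$. Taking a strategy with $w_i=1$ shows that $F_i$ and $F_i^t$ lie in $[0,1]$. Taking also $w_j=1$ shows that each coefficient of $F_i$ lies in $[0,1]$. This proves items 3 and 4.

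The bilinear form $\sum_ec(e)\mu_{i(e)}\nu_{j(e)}$ equals $1$ on $W$, so it vanishes at $(\mu-\mu',\nu-\nu')$. Its value there is $\langle F(w)-F(w'),w-w'\rangle$. Finally, $\langle F_p(w),w'_p\rangle$ is the expected loss of player $p$ after deviating to $w'_p$, which gives the formula for the gap. ∎

**Theorem 7.2.** *In extensive-form games, Theorem 5.3 holds with the bound*
$$\mathrm{EG}_\ell(w^T)\le CL^2K\Big(\tau+\max_{T-N\le t<T}d^t(\ell)\Big).$$
*Both corollaries follow, with $\sqrt K$ replaced by $K$ and with drift measured by the distance above.*

## 8 Conclusion

With a long memory, the last iterate of uncoupled bandit learning degrades only linearly when the game moves, as the average iterate does. Regularization with a fixed center loses at least a square root in the algorithm of Fiegel et al. (2026). We have not optimized the constants or the powers of $K$ and $L$.

Some questions remain open:

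- What is the optimal tracking error? We obtain $\rho^{1/4}$, whereas a single bandit player has an average error of order $\rho^{1/3}$ (Besbes et al., 2014).
- Is the factor $\sqrt KL^2$ in front of the displacement necessary? Averaged policies only pay a constant.
- Can the two players use strengths of different orders of magnitude?

## A Proof - Main lemmas

**Proof of Lemma 6.1.** We may assume $E<\infty$. Let $H_j$ be geometric on $\{1,2,\dots\}$ with mean $2^j$, so that $z^t_j=\mathbb E[x^{t-H_j}]$. Put
$$v^t_j=z^{t+1}_j-z^t_j=2^{-j}\,\mathbb E[x^t-x^{t-H_j}],\qquad V_j=\sup_{i\ge j}[\![v_i]\!].$$
Then $v^t_0=x^t-x^{t-1}$, $r^t=-\frac12\sum_jv^t_j$ and $[\![v_j]\!]\le2^{-j}D$. For $j<J$, summing geometric series gives
$$\mathbb E[q^{-H_j}]=\frac1{1-\gamma2^j}\le1+\gamma2^{j+1},\qquad2^{-j}\,\mathbb E[H_jq^{-H_j}]\le\frac1{(1-\gamma2^j)^2}.\tag{1}$$

Fix $j<J$ and a lag $h\ge1$. As is classical for monotone evolution equations (Brezis, 1973), we compare the sequence with its own translate. Let $u^t=x^t-x^{t-h}$ and $U_h=[\![u]\!]\le D$. Since $r^t-r^{t-h}=m^t-m^{t-h}-u^t$, the hypothesis yields
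$$\|u^t\|^2\le\|u^t\|\Big(\sum_i2^{-i-1}\|z^t_i-z^{t-h}_i\|+\|r^t-\xi^t\|+\|r^{t-h}-\xi^{t-h}\|\Big)+\kappa^2h.\tag{2}$$

We bound the fast and the slow averages differently.

- For $i\le j$, we have $z^t_i-z^{t-h}_i=\mathbb E[u^{t-H_i}]$. By (1), its discounted supremum is at most $(1+\gamma2^{i+1})U_h$.
- For $i>j$, we have $z^t_i-z^{t-h}_i=\sum_{s=t-h}^{t-1}v^s_i$. Its discounted supremum is at most $hq^{-h}V_{j+1}$.

Multiply (2) by $q^{2(T-t)}$ and take the supremum over $t$:
$$U_h^2\le\big(1-2^{-j-1}+\gamma(j+1)\big)U_h^2+U_h\,q^{-h}\big(2^{-j-1}hV_{j+1}+2E\big)+\kappa^2h .$$
Solving this quadratic inequality gives
$$U_h\le\frac{q^{-h}\big(hV_{j+1}+2^{j+2}E\big)+\kappa\sqrt{2^{j+1}h}}{1-\gamma(j+1)2^{j+1}} .$$
Now $[\![v_j]\!]\le2^{-j}\,\mathbb E[U_{H_j}]$. By (1) and Jensen's inequality,
$$V_j\le\frac{V_{j+1}+4E+\sqrt2\,\kappa}{\big(1-\gamma(j+1)2^{j+1}\big)(1-\gamma2^j)^2}\le\frac{V_{j+1}+4E+\sqrt2\,\kappa}{1-\gamma(j+2)2^{j+1}} .$$

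Since $\sum_{j<J}\gamma(j+2)2^{j+1}=\gamma J2^{J+1}=1/2$, the product of the last denominators over $j<J$ is at least $1/2$. Therefore
$$V_0\le2\big(2^{-J}D+J(4E+\sqrt2\kappa)\big)\le V .$$
Finally, $[\![r]\!]\le\frac12\big(JV_0+2^{1-J}D\big)\le JV$. ∎

**Proof of Lemma 6.2.** Fix $t$ and $i$. Over the window, put $S=\sum_sw^s_i$ and $Z=\sum_s\big(Y^s_i-w^s_iF^s_i(w^s)\big)$, so that $\zeta^t_i=Z/S$.

The terms of $Z$ are martingale differences bounded by $1$, with conditional variances at most $w^s_i$. Hence $\mathbb E[e^{\lambda Z-\lambda^2S}]\le1$ for $|\lambda|\le1$. By Markov's inequality, $\lambda Z\le\lambda^2S+25L$ except with probability $e^{-25L}$.

We take a union bound over $t$, $i$ and $\lambda=\pm2^{-k}$ with $0\le k\le\log_2n_+$. As $N\le e^{7L}$, there are at most $2KN^2\le e^{15L}$ events.

For $C_0$ large, $25L\le n_-\tau/(2K)\le S\le n_+$. One of the values $|\lambda|$ therefore lies between $\sqrt{25L/S}$ and twice this number. It gives $|Z|\le15\sqrt{LS}$, and we conclude with $S\ge n_-\pi^t_i$. ∎

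**Proof of Lemma 6.3.** Fix a round and a player, and drop both indices. In this proof, $\tau$ and $\eta$ denote this player's current values. For $C_0$ large, $\sigma\le\tau$.

The set $X_p$ is a box cut by finitely many affine constraints on $\bar x$. The map $x\mapsto\bar x$ sends the box onto a product of intervals $[0,2]$, whose interior contains $w^0_p$. The projection therefore has Lagrange multipliers. This means that
$$r/\eta=\hat F-\phi+g+\omega'$$
for some $g$ orthogonal to $W_p-W_p$ and some $\omega'$ normal at $x$. With $y_i=\hat F_i+g_i$, we get
$$|\omega'_{i,k}-(\phi_k-y_i)|=|r_{i,k}|/\eta\le2^{k/2}R.\tag{3}$$

Call $(i,k)$ *blocked* if $\omega'_{i,k}\le-|\zeta_i|$. Put $\omega_{i,k}=\omega'_{i,k}+\zeta_i$ on blocked slices and $\omega_{i,k}=\omega'_{i,k}$ elsewhere. Then $\omega$ is normal at $x$. The array to be bounded equals $0$ on blocked slices and $\zeta_i$ on the others.

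Let $Q=1+(R+M)/\tau$. We claim that
$$|\zeta_i|\le16\,\sigma\,2^{k/2}Q\qquad\text{whenever }(i,k)\text{ is not blocked.}\tag{4}$$
Suppose instead that $\theta=|\zeta_i|/\sigma>16\cdot2^{k/2}Q$. Lemma 6.2 and the mixing with $w^0$ give
$$\theta^2\le1/\pi_i\le2K/\tau.\tag{5}$$
As $(i,k)$ is not blocked, (3) gives
$$y_i<2^k\tau+2^{k/2}R+|\zeta_i|\le\tau2^kQ^2+\tau\theta\le\tau\theta^2\big(\tfrac1{256}+\tfrac1{16}\big).$$

Choose an integer $l$ with $\theta^2/8\le2^l\le\theta^2/4$. By (5), the bonus $\phi_l=2^l\tau$ is not capped. Moreover,
$$2^{l/2}(R+M)\le\tfrac\theta2\,\tau Q\le\tau\theta^2/32 .$$
Applying (3) to slice $l$ gives
$$\omega'_{i,l}\ge\tau\theta^2\big(\tfrac18-\tfrac1{256}-\tfrac1{16}-\tfrac1{32}\big)>0,$$
so $x_{i,l}=1$. At every round $s$ of the window, using (5) again,
$$|x^s_{i,l}-1|\le2^{l/2}M/K\le\tau\theta^2/(32K)\le1/16 .$$
The mixing weight is at most $1/2$, so $w^s_i\ge\frac12\cdot\frac{15}{16}\,2^{-l}>1/\theta^2$ throughout the window. This contradicts (5) and proves (4).

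We also have $\zeta_i^2\le2K\sigma^2/\tau$ for every $i$. The squared norm of the array is thus at most
$$\sum_{i,k}\min\big\{256\,\sigma^2Q^2,\ 2^{1-k}K\sigma^2/\tau\big\}\lesssim KL\sigma^2Q^2 .$$
The bound on $\sigma$ in Lemma 6.2 concludes the proof. ∎

## B Proof - Final bound

We prove Theorems 5.3 and 7.2 together. We work on the event of Lemma 6.2, which does not depend on $\ell$. Fix $\ell$ and put $\beta=\max_{T-N\le t<T}d^t(\ell)$.

Let $D$ be the diameter of $X$. Since $\|x-x'\|^2\le\|\bar x\|_1+\|\bar x'\|_1$, we have $D\le2$ for matrix games and $D\le\sqrt{2K}$ in general.

Take $J=\lceil\log_2(1/(\eta\tau))\rceil$, so that $J\le10L$. For $C_0\ge1600$ we have $\gamma N/2\ge C_0L^2/(16J)\ge J$, and hence
$$q^{N/2}\le2^{-J}\le\eta\tau.\tag{6}$$
We apply Lemma 6.1 with the scalar product $\langle x,y\rangle_*=\sum_p(\eta/\eta^T_p)\langle x_p,y_p\rangle$. Its norm is within absolute factors of $\|\cdot\|$.

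**The sequence $\xi$.** For rounds before $I$, put $g^t=\omega^t=0$ and replace $\phi^t$ by its value at the first round of $I$. For all $t\le T$, define
$$G^t=F(\bar x^t)-\phi^t+g^t+\omega^t,\qquad\xi^t_p=\eta^T_p\,G^t_p .$$
Then $\langle\xi^t-\xi^s,x^t-x^s\rangle_*=\eta\langle G^t-G^s,x^t-x^s\rangle$. In this product, the terms in $F$ and $g$ vanish, and the term in $\omega$ is non-negative by normality.

For the bonuses, only $O(L)$ slices per action are ever uncapped on $I$. By Assumption 5.2,
$$\sum_{i,k}2^{-k}|\phi^t_{i,k}-\phi^s_{i,k}|\lesssim KL\cdot\frac{\tau|t-s|}{C_0L^2N}\le K\eta\tau^2|t-s| .$$
The hypothesis of Lemma 6.1 therefore holds with $\kappa\lesssim\sqrt K\eta\tau$.

**Errors before $I$.** For these rounds, $\|r^t-\xi^t\|\lesssim D+\eta K^{3/2}\lesssim\sqrt K$. In particular, $E$ and $V$ are finite. By (6), these rounds contribute at most a constant times $\sqrt K\eta\tau$ to $E$.

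**Errors on $I$.** For $t\in I$ and $s$ in the window, Property 3.1 gives
$$|F^s_i(w^s)-F_i(\bar x^t)|\le\beta+4\tau+\|\bar x^s-\bar x^t\|_1\le\beta+4\tau+\sqrt{2K}\,\|x^s-x^t\| .$$
As $\tilde F^t_i$ is a convex combination of the $F^s_i(w^s)$, it follows that
$$\|\tilde F^t-F(\bar x^t)\|\lesssim\sqrt K(\beta+\tau)+M^t .$$
Assumption 5.2 also gives $|\eta^t_p-\eta^T_p|\lesssim\eta/(C_0L^2)$. We decompose
$$r^t_p-\xi^t_p=(\eta^t_p-\eta^T_p)\,\frac{r^t_p}{\eta^t_p}+\eta^T_p\Big(\frac{r^t_p}{\eta^t_p}-G^t_p\Big)$$
and apply Lemma 6.3 to obtain
$$\|r^t-\xi^t\|\lesssim\eta\Big(\sqrt K(\beta+\tau)+M^t+\frac{R^t}{\sqrt{C_0}\,L^2}\Big).\tag{7}$$

**Closing the loop.** We have $\gamma n_+\lesssim1$ and $Kn\eta\le2/(C_0L)$. For $t\in I$, Lemma 6.1 then gives
$$q^{T-t}\eta R^t\lesssim LV,\qquad q^{T-t}\eta M^t\lesssim K\eta\,n_+q^{-n_+}V\lesssim\frac V{C_0L}.$$
Together with (7), this yields
$$E\lesssim\eta\sqrt K(\beta+\tau)+\frac V{\sqrt{C_0}\,L}.$$
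By the definition of $V$,
$$V\lesssim L\eta\sqrt K(\beta+\tau)+V/\sqrt{C_0}.$$
The hidden constant does not depend on $C_0$. For $C_0$ large, the last term is absorbed by the left-hand side, and $V\lesssim L\eta\sqrt K(\beta+\tau)$. Consequently,
$$\|G^T\|\lesssim(JV+E)/\eta\lesssim L^2\sqrt K(\beta+\tau).$$

**The gap.** Let $w'\in W$, and lift it to $x'\in X$ by $x'_{i,k}=w'_i/2$. We have $\langle g^T,x^T-x'\rangle=0$ and $\langle\omega^T,x^T-x'\rangle\ge0$. Hence
$$\sum_iF_i(\bar x^T)(\bar x^T_i-w'_i)\le\langle G^T+\phi^T,x^T-x'\rangle\le D\|G^T\|+\sum_{i,k}2^{-k}\phi^T_{i,k}.$$
The last sum is $\lesssim KL\tau$. Mixing with $w^0$ adds at most $4\tau$ to the gap, so
$$\mathrm{EG}_\ell(w^T)\lesssim DL^2\sqrt K(\beta+\tau)+KL\tau .$$
The two bounds on $D$ give the two theorems. ∎

## C Proof - Corollaries and propositions

**Proof of Corollary 5.4.** Let $f(t)=C_1K^{2/3}\log^4(Kt/\delta)\,t^{-1/3}$ and $\tau=f(T)$. The gap is at most $1$. After enlarging $C$, we may therefore assume that $\tau\le1/32$ and that $T$ exceeds any given absolute constant.

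On $[T/4,T]$, the function $f$ then decreases, stays in $[\tau,2\tau]$ and satisfies $|(\log f)'|\le2/T$. For $C_1\ge C_0$ we also have
$$\tfrac14\log(KT/\delta)\le L\le\log(KT/\delta).$$
For $C_1$ large, this gives $C_0L^2N\le2C_0^4T/C_1^3\le T/4$.

As $T>2s$, the round counters of both players stay in $[T/4,T]$ during the last $N$ rounds. Assumption 5.2 thus holds, and Theorem 5.3 gives the bound. It fails with probability at most $(\delta/(KT))^{5/2}$, and these probabilities sum to less than $\delta$. ∎

**Proof of Corollary 5.5.** Assumption 5.2 holds for constant strengths. We apply Theorem 5.3 with $\ell=\ell^T$, which is allowed because it covers all $\ell$ at once. The displacement is at most $\rho N^\alpha=\tilde O(\rho\tau^{-3\alpha})=\tilde O(\tau)$. ∎

**Proof of Proposition 4.3.** For $T-N<t\le T$, the vector $r^t-\eta\hat G^t$ belongs to the normal cone of $X$ at $x^t$. Put $\xi^t=\eta G(x^t)+r^t-\eta\hat G^t$ on these rounds, and $\xi^t=\eta G(x^t)$ before. Lemma 6.1 applies with $\kappa=0$.

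Earlier errors are at most $2$, and $q^N\le2^{-J}$. Thus $E\le\eta\beta+\eta V+2^{1-J}$. Since $8J\eta=1/2$, we get $V\le\beta+36J2^{-J}$. The quantity to be bounded is at most
$$\|\xi^T\|/\eta\le(JV+E)/\eta\le32J^2V,$$
and $2^{-J}=4J^2/N$. ∎

**Proof of Proposition 4.1.** Put $y_1=\mu(1)-\frac12$, $y_2=\nu(1)-\frac12$ and $\psi(y)=-\log(1-4y^2)$. We use the dual variables $u_p=\psi'(y_p)=8y_p/(1-4y_p^2)$. The update reads
$$u^{t+1}_p=(1-\eta^t\tau^t)\,u^t_p-\eta^t\hat h^t_p,$$
where $\hat h^t_p$ is the importance-weighted loss of the first action minus that of the second. Let $\tau^\infty=\lim_t\tau^t$.

*Case $\tau^\infty\ge\sqrt\beta/6$.* Take the fixed game in which the min-player's two actions have deterministic losses $1$ and $0$. Then $u^t_1\le0$, and by induction $\mathbb E|u^t_1|\le1/\tau^\infty$. The gap equals $\mu^t(1)\ge1/(2+|u^t_1|)$. By Jensen's inequality, its expectation is at least $\tau^\infty/(1+2\tau^\infty)\ge\sqrt\beta/7$. The reverse Fatou lemma concludes.

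*Case $\tau^\infty<\sqrt\beta/6$.* Let $\ell$ have expected loss $\frac12+y_1y_2$, so that $\mathrm{EG}_\ell=(|y_1|+|y_2|)/2$. At round $t$, the environment uses the zero-sum game with expected loss
$$\tfrac12+y_1y_2-\beta\,\mathrm{sgn}(y^t_1)\,y_1+\beta\,\mathrm{sgn}(y^t_2)\,y_2,$$
where $\mathrm{sgn}(0)=1$. Its entries lie in $[0,1]$ and within $\beta$ of those of $\ell$.

Let $c=\sqrt\beta/4$, or $c=1/4$ if $\tau^\infty=0$. On the square $|y_1|,|y_2|\le c$ we have $|u_p|\le32c/3$. Hence $\tau^t|u_p|\le\beta/2$ on this square for all large $t$.

Consider the convex function $\Phi=\psi^*(u_1)+\psi^*(u_2)+\frac\beta2|u_1|$, where $\psi^*$ is the convex conjugate of $\psi$. For large $t$ and $y^t$ in the square, convexity gives
$$\mathbb E_t[\Phi^{t+1}]-\Phi^t\ge\eta^t\Big(\sum_p|y^t_p|\big(\beta-\tau^t|u^t_p|\big)+\frac\beta2\big(\beta-\tau^t|u^t_1|-|y^t_2|\big)\Big)\ge\frac{\eta^t\beta^2}4 .$$
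The function $\Phi$ is bounded on the square and one step beyond it, while $\sum_t\eta^t=\infty$. By optional stopping, the iterate almost surely leaves the square after any given round. Therefore $\limsup_t\mathrm{EG}_\ell(w^t)\ge c/2$ almost surely. ∎

## References

- Alberti, Bouchitté and Dal Maso (2003). The calibration method for the Mumford–Shah functional and free-discontinuity problems. *Calc. Var. PDE*.
- Allen-Zhu (2018). How to make the gradients small stochastically. *NeurIPS*.
- Anagnostides, Panageas, Farina and Sandholm (2023). On the convergence of no-regret learning dynamics in time-varying games. *NeurIPS*.
- Besbes, Gur and Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
- Brezis (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.
- Cai, Luo, Wei and Zheng (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*.
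- Cai, Luo, Wei and Zheng (2025). From average-iterate to last-iterate convergence in games: a reduction and its applications.
- Cardoso, Abernethy, Wang and Xu (2019). Competing against Nash equilibria in adversarially changing zero-sum games. *ICML*.
- Chen and Luo (2024). Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*.
- Duvocelle, Mertikopoulos, Staudigl and Vermeulen (2023). Multiagent online learning in time-varying games. *Math. Oper. Res.*
- Feng, Fu, Hu, Li, Panageas, Peng and Wang (2023). On the last-iterate convergence in time-varying zero-sum games: extra gradient succeeds where optimism fails. *NeurIPS*.
- Fiegel, Ménard, Kozuno, Valko and Perchet (2025). The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*; arXiv:2604.16087.
- Fiegel, Ménard, Kozuno, Valko and Perchet (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.
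- Garivier and Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- Hait, Li, Luo and Zhang (2026). Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363.
- Halpern (1967). Fixed points of nonexpanding maps. *Bull. AMS*.
- Maiti, Zhang, Jamieson, Morgenstern, Panageas and Ratliff (2026). Efficient uncoupled learning dynamics with $\tilde O(T^{-1/4})$ last-iterate convergence in bilinear saddle-point problems over convex sets under bandit feedback. arXiv:2602.21436.
- Matignon (1996). Stability results for fractional differential equations with applications to control processing. *CESA*.
- Perolat et al. (2021). From Poincaré recurrence to convergence in imperfect information games: finding equilibrium via regularization. *ICML*.
- von Stengel (1996). Efficient computation of behavior strategies. *Games Econ. Behav.*
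- Zames (1966). On the input-output stability of time-varying nonlinear feedback systems, part I. *IEEE Trans. Automat. Control*.
- Zhang (2026). Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.
- Zhang, Zhao, Luo and Zhou (2022). No-regret learning in time-varying zero-sum games. *ICML*.
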